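# Cache-Oblivious Representation of B-Tree Structures with Optimal Amortized Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to store a dynamic $N$-vertex search tree whose shape is chosen by the user. All leaves lie at the same depth, arities lie between constants $2\le a<b$, and vertices carry data of constant size. The CORoBTS data structure of Ondráček and Mička stores such a tree cache-obliviously in linear space with optimal searches. It inserts or removes a subtree of size $S$ with $O(S(\log^2N)/B+\log_BN\cdot\log\log S+1)$ amortized block transfers.

We give a deterministic structure with the same space and search bounds and faster updates. Once the position has been reached by a search, inserting, removing or rebuilding a subtree costs $O(S/B+1)$ amortized transfers and $O(S)$ amortized time. The cache only has to hold a sufficiently large constant number of blocks.

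Traversing a subtree also costs $O(S/B+1)$, but this bound is now amortized rather than worst-case. We show that the relaxation is necessary when vertices are indivisible and stored in a constant number of copies: worst-case optimal traversals then force an $\Omega(\log N)$ overhead on updates.

## Introduction

In the *cache-oblivious model* of Frigo et al. [FLPR99], data move between an unbounded memory and a cache of size $M$ in blocks of size $B$, and evictions are chosen optimally. The *I/O complexity* of an algorithm is the number of block transfers. The algorithm knows neither $M$ nor $B$.

A static search tree stored in Prokop's *van Emde Boas (vEB) order* [Pro99] can be searched with $O(\log_BN+1)$ transfers. Bender, Demaine and Farach-Colton [BDFC05] made this layout dynamic by keeping it in a *packed-memory array* (PMA). Bender, Cole and Raman [BCR02] obtained optimal worst-case searches and updates of single keys from exponential structures. These dictionaries choose the shape of their trees themselves.

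CORoBTS, due to Ondráček and Mička [OM22], leaves the shape to the user, who may insert, remove and rebuild whole subtrees. It keeps all vertices in vEB order in a PMA, and so pays the cost of list labeling for every inserted or removed vertex. That cost is $\Theta(\log^2N)$ for deterministic algorithms in linear space [BKS15]. Randomization lowers it to $O(\log^{3/2}N)$ [BCF+22], as discussed in [OM22], and further to $\log N\cdot(\log\log N)^{O(1)}$ [BCF+24]. No list labeling algorithm can guarantee $o(\log N)$ per element [BKS13].

We remove this factor entirely, together with the term $\log_BN\cdot\log\log S$ (Theorem 12). The table assumes that the position of the operation has already been found. Both structures are deterministic and use linear space.

| | CORoBTS | This paper |
|---|---|---|
| Search, worst-case I/O | $O(\log_BN+1)$ | $O(\log_BN+1)$ |
| Insert/remove, amortized I/O | $O(\frac{S\log^2N}{B}+\log_BN\log\log S+1)$ | $O(S/B+1)$ |
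| Insert/remove, amortized time | $O(S\log^2N)$ | $O(S)$ |
| Subtree traversal, I/O | $O(S/B+1)$ worst-case | $O(S/B+1)$ amortized |

An insertion is thus as cheap as scanning its input. Rebuilding a subtree has the same cost, however its level sizes change (Theorem 13). The amortization in the last row cannot be avoided by representations that keep a constant number of indivisible copies of each vertex (Theorem 14).

We adapt several known ideas:

- The interface, and the use of a stored search path in place of parent pointers, come from [OM22].
- Cutting off small bottom parts to pay for a costlier top part is a form of the indirection in [BDFC05].
- Layers of geometrically growing thickness follow the exponential structures of [BCR02, AT07].
- Traversals that repair the fragmentation they meet were used for linked lists by Bender et al. [BCDF02].
- Our measure of fragmentation is a locality function in the sense of Afshani et al. [AIJ+19].

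What is new is a layout that achieves constant amortized work per vertex for a tree of prescribed shape, with transfers that are sequential up to a constant factor for every $B$.

## 1 Overview

**Terminology.** The stored tree $\mathcal T$ has $N$ vertices and $H$ levels, so $2^{H-1}\le N$. The *altitude* of a vertex is its distance from the leaves. A *subtree* consists of a vertex and all its descendants. A memory *cell* holds one vertex record of $O(1)$ words, and we measure $M$ and $B\ge2$ in cells. We assume throughout that $M/B$ exceeds a constant depending on $b$. Asymptotic notation hides $a$ and $b$, and $\log$ is binary. For $y\ge1$ we have

$$\log_By\le y/B+1.\tag{1}$$

**Interface and Invariants.** Between operations, all leaves have the same depth and all internal vertices have between $a$ and $b$ children. A vertex holds its data and ordinary pointers to its children, which the user may follow directly.

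A search for a vertex $v$ produces a *finger*. This is an array, indexed by altitude, of the addresses and child indices on the path from the root to $v$. Updates take place at the finger and keep it valid. Subtrees are passed as *preorder lists*, which give the data and arity of each vertex.

- *Insertion* attaches a given subtree of size $S$ at a given position among the children of $v$.
- *Removal* deletes the subtree, of size $S$, of a given child of $v$.
- *Rebuild* outputs the lists of the subtrees of some children of $v$ and replaces them by subtrees that the user then supplies. Here $S$ is the total size of the old and new subtrees. The whole tree may also be rebuilt, which is the only way to change $H$.
- *Traversal* is a rebuild that replaces a subtree by itself.

**Memory Layout.** We cut $\mathcal T$ at altitude $\Theta(\log H)$. Each subtree below the cut is kept in its own memory interval, in no particular order. The part above the cut is kept in $O(\log H)$ layers of nested intervals. Nesting causes a polylogarithmic overhead, which is affordable because only a correspondingly small fraction of any subtree lies above the cut (Section 2).

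**Free Space.** Every interval ends with a free area to which new vertices are appended. When the area is used up, the contents move to the free area of the enclosing interval (Section 3).

**Fragmentation.** Appending scatters a subtree, so reading it may cost much more than $S/B$. However, whenever an update reads scattered vertices, it also moves or deletes them. The excess can therefore be charged to the updates that caused it (Section 4).

## 2 Memory Layout

During a rebuild, a vertex may temporarily have up to $2b$ children. We therefore design the layout for arities between $2$ and $2b$. Put

$$\beta=\lceil\log 2b\rceil,\qquad t=36\beta\lceil\log 2H\rceil,\qquad W=2^{t/3}.$$

**Definition 1 (decomposition).** Let $h_0=\min(t,H)$ and $h_j=\min(H,\;h_{j-1}+\lfloor h_{j-1}/(3\beta)\rfloor)$. Let $r$ be the first index with $h_r=H$.

Vertices of altitude below $h_0$ are *low*, and the others are *high*. A *bush* is a subtree rooted at altitude $h_0-1$.

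For a *rank* $j\in\{1,\dots,r\}$, *band* $j$ consists of the altitudes $h_{j-1},\dots,h_j-1$. A *$j$-cluster* is a vertex of altitude $h_j-1$ together with its high descendants. Its part in band $j$ is its *crown*, also called a *$j$-crown*. The rest consists of $(j-1)$-clusters, its *child clusters*; a $1$-cluster has none.

If $r=0$, the whole tree is one bush. Whenever clusters exist, $h_0=t$.

The *weight* of a subtree $Y$, in particular of a bush, is $\omega(Y)=|Y|$. The weight of a cluster $Y$ is $\omega(Y)=W|Y|$.

**Lemma 2 (sizes).**

(a) We have $h_j\le2h_{j-1}$ for every rank, $h_j\ge2^{1/(6\beta)}h_{j-1}$ for every rank $j<r$, and $4^r\le W$.

(b) A $j$-crown has fewer than $2^{h_{j-1}/3}$ vertices.

(c) A subtree $Y$ has at most $2|Y|/2^x$ vertices of altitude at least $x\ge0$. A cluster $Y$ has at most $2|Y|/2^{x-t}$ vertices of altitude at least $x\ge t$.

(d) Every $j$-cluster $C$ satisfies $h_j\le3\log(2\omega(C))$.

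*Proof.* (a) The first bound is immediate. Since $h_{j-1}\ge3\beta$, for $j<r$ we have $h_j\ge(1+\frac1{6\beta})h_{j-1}\ge2^{1/(6\beta)}h_{j-1}$. If $r\ge1$, this gives $H>h_{r-1}\ge2^{r/(6\beta)}$. Hence $r\le6\beta\log H\le t/6$.

(b) The crown has at most $h_{j-1}/(3\beta)$ levels and arity at most $2^\beta$.

(c) Each level has at most half as many vertices as the level below it.

(d) We have $\omega(C)\ge W2^{h_j-1-t}\ge2^{h_j/3-1}$, because $h_j\ge t$. ∎

### 2.1 Position of vertices in memory

Bushes and clusters are occasionally *built*, that is, written to a new place as a whole. Building a cluster also builds all clusters inside it. Let $n(C)$ be the size that $C$ had when it was last built.

**Definition 3 (layout).** Every bush and cluster owns a memory interval called its *region*.

- The region of a bush $C$ has $3n(C)$ cells and contains its vertices in any order.
- The region of a $j$-cluster $C$ has $3^jn(C)$ cells. It contains the crown of $C$ and the regions of its child clusters.
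- A crown is always written as a whole, to consecutive cells in vEB order. Vertices removed afterwards leave holes.

The regions of the bushes and of the single $r$-cluster lie in one array, the *arena*.

The vEB order of a tree with $k>1$ levels lists its top $\lfloor k/2\rfloor$ levels and then the trees below them, each recursively. We use the following standard fact [Pro99; OM22, search lemma]. If a tree has bounded arity and $k$ levels, has all leaves at the same depth, and is stored contiguously in vEB order, then following a downward path costs $O(k/\log B+1)$ transfers.

For the analysis only, we classify the ranks according to $B$. Let $s$ be the largest rank with $(\beta+1)h_s\le\log B$, or $s=0$ if there is none. Ranks $j\le s$ are *small*. A rank $j>s$ is *middle* if $h_{j-1}<3\log B$, and *large* otherwise. We use the same words for bands.

**Lemma 4 (ranks and blocks).**

(a) The region of a cluster of small rank has at most $B$ cells.

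(b) A crown of small or middle rank lies within $B$ consecutive cells.

(c) For every rank $j>s$ we have $j-s=O(h_j/\log B+1)$. There are $O(1)$ middle ranks.

*Proof.* For (a), $3^jn(C)\le W2^{\beta h_j}\le2^{(\beta+1)h_j}\le B$. Part (b) follows from Lemma 2(b). For (c), we have $h_{s+1}>(\log B)/(\beta+1)$, and the $h_i$ grow geometrically except possibly in the last step. A middle rank $j$ has $h_j<6\log B$. ∎

**Lemma 5 (search I/O complexity).** Descending from the root of a $j$-cluster to any of its vertices costs $O(h_j/\log B+1)$ transfers. A search from the root of $\mathcal T$, including writing the finger, costs $O(\log_BN+1)$.

*Proof.* The part of the path in small bands lies in the region of one $s$-cluster and costs $O(1)$. By the vEB bound and Lemma 4(c), the rest of the path in the cluster costs

$$\sum_{s<i\le j}O\Big(\frac{h_i-h_{i-1}}{\log B}+1\Big)=O\Big(\frac{h_j}{\log B}+1\Big).$$

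A search may continue into one bush, whose region has at most $3\cdot2^{\beta t}$ cells. If this is at most $B$, the bush costs $O(1)$. Otherwise $\log B=O(t)$, and we pay for each of the at most $t$ low vertices separately. Since $t^2=O(H)$, this costs $t=O(H/t)=O(H/\log B)$. The finger is written sequentially. ∎

### 2.2 Depth-first search

Our depth-first search (DFS) copies each record to a stack when it enters the vertex. It thus accesses each stored vertex once, in preorder, and it can output the preorder list. A table indexed by altitude gives the bands and their boundaries. For $n$ visited vertices, the stack, the table and the output cost $O(n/B+1)$ transfers.

To bound the remaining accesses, we measure how scattered the layout is.

**Definition 6 (tracks and links).** The low vertices of $\mathcal T$ in preorder form a *track*. For each middle rank $j$, and for $j=s$ if $s\ge1$, the roots of all $j$-clusters from left to right form another track.

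A *link* is a pair of neighbours in a track. If their addresses are $x$ and $y$, its *length* is $\min(1,|x-y|/B)$. A link *dies* when its ends stop being neighbours or one of them is moved. The links that replace it are *born*.

There are $O(1)$ tracks, and they exist only in the analysis. A subtree or a cluster meets each track in a consecutive run.

**Lemma 7 (DFS complexity).** Let $Y$ be a subtree or a cluster.

(a) $Y$ has $O(\omega(Y)/B)$ vertices in large bands.

(b) A DFS of $Y$ costs $O(\omega(Y)/B+\lambda+1)$ transfers, where $\lambda$ is the total length of the links with both ends visited. This also holds if $Y$ is a cluster and the DFS skips one child cluster.

*Proof.* (a) These vertices have altitude at least $3\log B$. For a subtree, apply Lemma 2(c). For a cluster the claim is trivial if $B\le W$. If $B>W$, Lemma 2(c) gives at most $2|Y|(W/B)^3\le2\omega(Y)/B$ vertices.

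(b) By (a), we can pay one transfer for each vertex in a large band.

For each track, we keep in cache all cells within distance $2B$ of an *anchor*. When the DFS enters a vertex of the track farther than $B$ from the anchor, that vertex becomes the new anchor, at a cost of $O(1)$ transfers. The visited vertices form at most two runs of the track. Within a run, the links between two successive anchors have total length at least $1$. All anchors together therefore cost $O(\lambda+1)$.

This covers the low vertices. By Lemma 4, a vertex in a small band is within distance $B$ of the root of its $s$-cluster. Likewise, a vertex in a middle band is within distance $B$ of the root of its crown. If this root is in $Y$, it is the most recently entered vertex of its track, so the vertex is in cache. Otherwise the root is a proper ancestor of the root of $Y$. That exception concerns a single region or crown of at most $B$ cells, which we also keep in cache. ∎

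### 2.3 Building from a preorder list

A newly built bush has its vertices in preorder at the start of its region. A newly built cluster has the regions of its child clusters from left to right, followed by its crown. The rest of a region is its *free area*, which is not initialized.

The root record of a bush or cluster $C$ contains a *header*. It stores $n(C)$, the address of the first free cell, and a counter $q(C)$ that is set to zero when $C$ is built.

**Lemma 8 (complexity of building).**

(a) Given the list of a subtree $X$, its low vertices can be written in time $O(|X|)$ with $O(|X|/B+1)$ transfers. They are written as newly built bushes in adjacent regions or, if $X$ is a proper part of a bush, to consecutive cells. We also obtain the list of the high vertices of $X$, with pointers to the new bushes.

(b) Let $\Lambda$ be the list of a $j$-crown together with some consecutive child clusters, carrying the addresses of all children outside $\Lambda$. Suppose that $L$ of its vertices are in large bands. The child clusters can be built, followed by the crown, within $3^{j-1}|\Lambda|$ consecutive cells. This takes time $O(|\Lambda|)$ and $O(W|\Lambda|/B+L+1)$ transfers.

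The links incident to the written vertices have total length $O(|X|/B+1)$ in (a) and $O(W|\Lambda|/B+1)$ in (b).

*Proof.* (a) A forward scan with a stack determines the altitudes and assigns addresses to the low vertices. A backward scan keeps the addresses and sizes of finished subtrees on a stack. From them it fills in child pointers and headers, and it writes the records in order of decreasing address within $3|X|$ cells.

(b) First we note that a crown can be put into vEB order in linear time. A recursive call finds the roots of its bottom trees by a DFS of its top tree. As arities are at least $2$, this work is proportional to the number of calls it makes. The recursion tree has one leaf per vertex and no unary nodes, so the total is linear. One more pass translates the pointers.

For every rank $i$ we keep a buffer of $O(2^{h_{i-1}/3})$ cells. It holds the current $i$-crown, workspace, and the starting address and size so far of the current $i$-cluster. We scan $\Lambda$ and append each vertex to the buffer of its band. When an $i$-cluster ends, we do the following:

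1. Output its crown in vEB order.
2. Advance the output position to the end of its region.
3. Report its size and the address of its root to buffer $i+1$.

For $i=j$, only the first step is performed. Each vertex of $\Lambda$ accounts for at most $3^{j-1}$ cells.

The buffers are stored consecutively by increasing rank. Those of small and middle ranks occupy $O(B)$ cells in total, since the corresponding $h_{i-1}$ are distinct integers below $3\log B$. We keep them in cache. The other buffers are accessed $O(L)$ times. The output position only moves forward, through at most $W|\Lambda|$ cells.

In both parts, the written vertices form a single run in each track, with increasing addresses. The links inside the run have total length at most its address span divided by $B$. At most two more links are incident to the run. ∎

Taking all child clusters in (b) builds a whole cluster $C$. By Lemma 7(a), this costs $O(\omega(C)/B+1)$ transfers.

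## 3 Free-Space Management

A *request* of size $q$ asks a bush or cluster $C$ to store $q$ vertices in its free area. If $q(C)+q\le2n(C)$, then $C$ *accepts* and adds $q$ to $q(C)$. Otherwise $C$ *overflows*.

Inserting a subtree $X$ under $v$ generates requests as follows.

**Low $v$.** The request is $X$, and it goes to the bush of $v$. If the bush overflows, it is built, including $X$, at the end of the arena.

**High $v$, in band $j$.** The low vertices of $X$ form whole bushes, which are built at the end of the arena. The *primary request* consists of the crown of $v$ and the high vertices of $X$. It goes to the $j$-cluster of $v$ and has the form required by Lemma 8(b).

When a cluster overflows, the whole cluster, including its new vertices, becomes a request to its parent cluster. Only the last cluster to overflow is physically built. It is placed in the free area of its parent, or at the end of the arena if its rank is $r$. This also builds all clusters that overflowed before it in the same insertion.

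Accepted requests always fit. A newly built bush has $2n(C)$ free cells. A newly built $j$-cluster has at least $2\cdot3^{j-1}n(C)$ free cells, and a request of size $q$ takes at most $3^{j-1}q$ of them. Abandoned cells are not reused until the whole structure is initialized again.

**Lemma 9 (overflow amortization).**

(a) The primary request of an insertion of size $S$ has at most $4S/W^2$ vertices, of which $O(S/B)$ are in large bands.

(b) Start with all bushes and clusters newly built, and perform any removals and any insertions of total size $\Sigma$. Then the sum of $\omega(C)$ over all overflows is $O(\Sigma)$, where $C$ is the overflowing bush or cluster including its new vertices.

*Proof.* (a) Let $v$ be in band $j$, and put $h=h_{j-1}\ge t$. Then $S\ge2^{h-1}$, so the old crown has fewer than

$$2^{h/3}\le2S\cdot2^{-2h/3}$$

vertices. This is at most $2S/W^2$, and it is also at most $2S/B^2$ if $j$ is large. By Lemma 2(c), $X$ has at most $2S/W^3$ high vertices and at most $2S/B^3$ vertices in large bands.

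(b) At an overflow of $C$, let $q^*=q(C)+q>2n(C)$. Let $m$ be the number of vertices inserted into $C$ since it was last built, including the current ones. Then

$$|C|\le n(C)+m<q^*/2+m.\tag{2}$$

For a bush, $q^*=m$, so $|C|<3m/2$. Since every overflow is followed by a build, bushes contribute at most $3\Sigma/2$ in total.

For clusters, let $D\le4\Sigma/W^2$ be the total size of all primary requests. It also bounds the number of inserted high vertices. Let $Q_j$ be the total size of all requests to $j$-clusters, whether accepted or not. Let $Q_{r+1}$ be the sum of the sizes of the $r$-cluster at its overflows.

Sum (2) over the overflows of rank $j$. An overflowing cluster is built in the same insertion. Hence each request to a $j$-cluster is counted in at most one $q^*$, and each inserted high vertex in at most one $m$. Adding the primary requests gives

$$Q_1\le D,\qquad Q_{j+1}\le Q_j/2+2D.$$

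By induction, $Q_j\le4D$ for all $j$. The total weight of overflowing clusters is therefore at most $4rDW\le16\Sigma r/W\le16\Sigma$. ∎

## 4 The Data Structure

The structure consists of the arena and a constant number of work arrays for the finger, stacks, lists, buffers and the table. Each array grows from index zero. We interleave them in memory, which changes the space and the number of transfers by a constant factor.

### 4.1 Initialization

Given the list of $\mathcal T$, we compute the parameters and the table. We then build the bushes and the $r$-cluster at the start of the arena.

**Theorem 10 (initialization complexity).** Initialization takes $O(N)$ time and space and $O(N/B+1)$ transfers. The resulting links have total length $O(N/B+1)$.

*Proof.* By Lemma 2(c), the $r$-cluster, if it exists, has weight at most $2N/W^2$. Its region is no larger than its weight. The table and the buffers take $O(H+2^{H/3})=O(N)$ cells. Lemma 8 gives the rest. ∎

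Each initialization starts an *epoch*. Let $N_0$ be the size of the tree at that moment. The epoch ends after the first operation that brings the sum of the sizes $S$ of its operations to at least $N_0/2$. We then read $\mathcal T$ by DFS, discard the arena, initialize again and restore the finger from its child indices.

### 4.2 Subtree insertion and removal

To *remove* a subtree, we count its vertices by DFS, which gives $S$ for the epoch counter. Then we delete the pointer to its root.

To *insert* $X$ under a low vertex $v$, we reach the header of its bush through the finger. If the bush accepts, we write $X$ to its free area and add the pointer to $v$. Otherwise we read the bush, splice $X$ into its list and build it in the arena.

To insert $X$ under a vertex $v$ in band $j$, we proceed as follows.

1. Build the bushes of $X$.
2. Read the crown of $v$ and splice in the high vertices of $X$. This gives the primary request.
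3. Visit the clusters containing $v$ by increasing rank, starting at rank $j$, until one accepts or the $r$-cluster overflows. Their headers are reached through the finger. Find the size of each overflowing cluster by a DFS that skips the child cluster counted in the preceding round, if any. The new vertices are added to the count in the first round.
4. If nothing overflowed, write the primary request, carrying the updated header over to the new copy of the crown. Otherwise read the last overflowing cluster, splice in the high vertices of $X$ and build it.

When an existing bush, crown or cluster moves, only one tree pointer leads into it from outside, namely the pointer to its root. We correct that pointer through the finger. We then repair the finger by descending from the moved root to $v$. All these steps preserve Definition 3.

**Lemma 11 (single update).** For an insertion or removal, let $K$ be $S$ plus the weights of the bushes and clusters that overflow in it. Let $\lambda$ be the total length of the links that die in it. The operation takes $O(K)$ time and $O(K/B+\lambda+1)$ transfers. The links born in it have total length $O(K/B+1)$.

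*Proof.* For a removal, apply Lemma 7. All links inside the removed subtree die, and at most one link per track is born.

For an insertion under a low vertex, apply Lemma 8(a) and, in case of an overflow, Lemma 7. The links inside the bush die because it moves. The new bush is stored in preorder, so the descent repairing the finger costs no more than scanning it.

Now let $v$ be in band $j$. Step 1 costs $O(S/B+1)$. So does step 2: the crown lies within $B$ cells unless $j$ is large, in which case it has $O(S/B)$ vertices by Lemma 9(a).

Suppose that nothing overflows. Then step 3 costs $O(1)$, and step 4 costs $O(S/B+1)$ by Lemmas 8(b) and 9(a). Since $h_j\le2h_{j-1}\le2\log(2S)$, Lemma 5 and (1) bound the finger repair by $O(S/B+1)$.

Otherwise let $C$, of rank $i$, be the last overflowing cluster. Lemma 2(d) and (1) give

$$h_i/\log B=O(\omega(C)/B+1).\tag{3}$$

The searches in step 3 visit disjoint parts of $C$, and all links inside $C$ die in step 4. By Lemma 7, step 3 thus costs $O(K/B+\lambda)$ plus $O(1)$ per round.

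By Lemma 4(c) and (3), there are $O(K/B+1)$ rounds of non-small rank. The rounds of small rank cost $O(1)$ altogether. Indeed, they touch only the region of one $s$-cluster and $O(\log B)$ consecutive entries of the finger, the stack and the table.

Step 4 costs $O(K/B+\lambda+1)$ by Lemmas 7 and 8. The finger repair costs $O(K/B+1)$ by Lemma 5 and (3).

In every insertion, each new link is incident to a written vertex, so Lemma 8 bounds their total length. Finally, each step takes time linear in the number of vertices it handles, which is $O(K)$ in total. ∎

**Theorem 12 (subtree insert/remove complexity).** Let $2\le a<b$ be constants and let $M/B$ exceed a constant depending on $b$. The structure is deterministic and cache-oblivious, occupies $O(N)$ space between operations, and supports searches with $O(\log_BN+1)$ transfers in the worst case. Inserting or removing a subtree of size $S$ at the finger has amortized I/O complexity $O(S/B+1)$ and amortized time complexity $O(S)$.

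*Proof.* The search bound is Lemma 5. Consider an epoch, or a prefix of one, with $k$ operations of total size $\Sigma$. By Lemma 9(b), the values $K$ of Lemma 11 sum to $O(\Sigma)$. By Theorem 10 and Lemma 11, all links born in the epoch have total length

$$O\big((N_0+\Sigma)/B+k+1\big).\tag{4}$$

Each link dies at most once, so (4) bounds the sum of the values $\lambda$. It therefore bounds the cost of the initialization and of all $k$ operations. By Lemma 7, it also bounds the DFS that ends the epoch. The total time is $O(N_0+\Sigma)$.

A completed epoch has $\Sigma\ge N_0/2$, so the next one starts with at most $N_0+\Sigma\le3\Sigma$ vertices. We charge the terms $N_0$ and $1$ of every epoch to the preceding epoch, and those of the first epoch to the original initialization. This gives the amortized bounds.

In one insertion the arena grows by $O(K)$ cells, so its length is $O(N_0+\Sigma)$. Between operations, $\Sigma<N_0/2<N$. The lists and stacks take $O(N+S)$ cells during an operation and are discarded afterwards. ∎

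### 4.3 Subtree rebuild

We first output the old subtrees by DFS. We then insert the new subtrees one by one, and finally remove the old ones. The arity of $v$ stays between $a$ and $2b$ throughout. A rebuild of the whole tree reads $\mathcal T$ and starts a new epoch from the list supplied by the user.

**Theorem 13 (complexity of subtree rebuild).** Under the assumptions of Theorem 12, a rebuild or traversal of size $S$ at the finger has amortized I/O complexity $O(S/B+1)$ and amortized time complexity $O(S)$. This excludes the user's own computation of the new lists. The bounds of Theorem 12 remain valid when all kinds of operations are mixed.

*Proof.* A rebuild performs at most $2b$ insertions and removals of total size $S$, which the proof of Theorem 12 covers. By Lemma 7, the initial reading costs $O(S/B+1)$ plus a constant times the length of the links inside the old subtrees. These links die before the rebuild ends. Each link is thus charged at most once more, and (4) still applies.

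A rebuild of the whole tree has $S$ at least the size of the new tree, so it pays for the term $N_0$ of the epoch it starts. ∎

## 5 Different Variants and Future Work

### 5.1 Worst-case traversals

A single traversal in our structure can be expensive. We now show that ruling this out costs a logarithmic factor in updates.

Fix a constant $c\ge1$. We call a representation *atomic* if:

- between operations, each vertex is held by at least one and at most $c$ cells;
- each cell holds at most one vertex;
- a cell starts holding a vertex only in an operation that writes the vertex to it.

We call it *always traversable* if the following holds between operations. For every block size $B'\ge2$ and every subtree of size $S$, at most $c(S/B'+\log_{B'}N+1)$ blocks suffice to hold all its vertices. A worst-case cache-oblivious traversal bound of this order implies the property. CORoBTS has both properties.

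**Theorem 14 (price of worst-case traversals).** Fix $2\le a<b$ and $c$. For infinitely many $N$, there is a random sequence of $O(\sqrt N)$ subtree removals from the complete $b$-ary tree on $N$ vertices with the following property. Every atomic, always traversable representation, even a randomized one, performs $\Omega(N\log N)$ writes on it in expectation. If $B\le M\le N^{1/3}$, it also performs $\Omega((N\log N)/B)$ transfers in expectation.

*Proof.* Let $p=a/b$, and choose an even constant $g$ with $a^{-g/2}+cp^{g/2}\le1/(48c)$. Let the tree have $2gL$ levels, with $L$ large. For a vertex $v$ of depth $g\ell$, the procedure $\mathrm{Thin}(v)$ does nothing if $\ell=L$. For $\ell<L$ it works as follows.

1. Choose $a$ children of $v$ uniformly at random, then independently $a$ children of each of these, and so on for $g$ levels. These vertices and $v$ form the *skeleton*. Of the $b^g$ descendants at distance $g$ from $v$, the $a^g$ in the skeleton are *kept* and the others are *dropped*.
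2. Call Thin on every dropped vertex. Then, at each internal vertex of the skeleton, remove the subtrees of the children outside the skeleton. We call this whole step the *phase* of $v$.
3. Call Thin on every kept vertex.

The sequence is produced by calling Thin on the root. Arities stay between $a$ and $b$. Every vertex of depth $g\ell\le gL$ receives one call, at which time its subtree is still intact. The removed subtrees have distinct roots of depth at most $gL$, so there are $O(\sqrt N)$ removals.

*One phase.* Let $U$ be the set of descendants of $v$ at distance at least $g$. Let $Z\subseteq U$ consist of the subtrees of the kept vertices, and put $k=|Z|=p^g|U|$. Then $k=\Omega(\sqrt N)$, so $k\ge4N^{1/3}$ for large $N$.

Consider blocks of size $k$. At the end of the phase, the subtree of $v$ has at most $2k$ vertices. Hence $Z$ is held by at most $c(2+3+1)=6c$ blocks. Assign to each vertex of $Z$ a cell holding it in one of these blocks. Call the vertex *old* if that cell already held it at the start of the phase.

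Call an ordered pair in $U^2$ *close* if some block held both its vertices at the start of the phase. There are at most $ck|U|=ck^2p^{-g}$ close pairs, and they are determined before the skeleton is drawn.

Exactly $k^2a^{-g/2}$ pairs in $Z^2$ have the same ancestor at distance $g/2$ from $v$. A pair in $U^2$ whose ancestors at that distance differ lies in $Z^2$ with probability at most $p^{3g/2}$. The expected number of close pairs in $Z^2$ is thus at most

$$k^2\big(a^{-g/2}+cp^{g/2}\big)\le k^2/(48c).$$

If at least $k/2$ vertices are old, the Cauchy–Schwarz inequality over the $6c$ blocks gives at least $k^2/(24c)$ close pairs in $Z^2$. By Markov's inequality, this has probability at most $1/2$. So with probability at least $1/2$, more than $k/2$ vertices of $Z$ are written to their assigned cells during the phase.

*Summing over phases.* Suppose that a vertex lies in the sets $Z$ of both $v$ and a proper descendant $v'$. Then $v'$ lies in a kept subtree of $v$, so its phase starts after the phase of $v$ ends. No write is therefore counted twice.

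For each $\ell<L$, the sets $U$ of the vertices of depth $g\ell$ contain all leaves, so their values $k$ sum to at least $p^gN/2$. The expected number of writes is at least $Lp^gN/8=\Omega(N\log N)$.

*Transfers.* At the end of a phase, at most $M\le k/4$ of the counted cells are in cache. Each of the others was evicted during the phase while containing its assigned vertex. The vertex and the time of the eviction determine the phase, and one eviction carries $B$ cells. The expected number of transfers is thus at least $Lp^gN/(16B)$. ∎

The removed subtrees have total size at most $N$. Hence such a representation cannot combine linear-cost initialization with amortized removal cost $O(Sf(N)/B+\operatorname{polylog}N)$ for any $f(N)=o(\log N)$.

### 5.2 Other Directions

Our update bounds are amortized, and we do not know whether $O(S/B+\log_BN+1)$ is achievable in the worst case. The constants, in particular $t$, were chosen to simplify the proofs and are far from practical.

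The layout is not a global vEB order. A short piece of a branch inside a bush may cost one transfer per vertex. For this reason, our results do not directly carry over to the persistent array of [OM22], whose analysis uses that order on the lowest levels. Extending them to it is left open.
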